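# Gradient Flow Condenses Softmax Attention: A Phase Transition to Attention Sinks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on the value–softmax model $\ell(V\sigma(a))$ is known to produce one-hot attention when the gradient keeps a fixed direction and the output diverges. We determine what happens when neither condition holds. For smooth Polyak–Łojasiewicz losses, long contexts and standard bounded initializations of scale $\varepsilon$, the outcome is governed by the length $\Lambda$ of the ordinary gradient-flow curve of $\ell$. There is a transition at $\Lambda=\log(1/\varepsilon)+O(1)$, uniformly in the context length $p$. Below it, attention stays uniform. Above it, a single token supplies the remaining displacement $D$ of the output. To leading order, this token has attention weight $\min\{1,D/\sqrt{2\log p}\}$, and its value lies at distance $\max\{D,\sqrt{2\log p}\}$ from the mean of the others. For gradients of fixed direction, we obtain an exact critical point and show that it is finite precisely under a Kingman-type condensation criterion. Normalized sigmoid and elu attention have no such transition.

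## 1 Introduction

Trained language models place much of their attention on a few tokens, called *attention sinks* (Xiao et al., 2024). These tokens carry *massive activations* and add a nearly constant bias to the attention output (Sun et al., 2024). Sinks appear during pretraining, while the loss is far from zero (Gu et al., 2025).

Varre, Rofin and Flammarion (2026) proposed an optimization mechanism for this. In their value–softmax model, the output is $\beta=V\sigma(a)$, and both $V$ and $a$ are trained. For a logistic loss with one target direction, they proved that $\sigma(a)$ becomes one-hot as the margin tends to infinity. For the square loss they found only partial polarization, and suggested that its strength is set by the integrated gradient magnitude. They identified the fixed direction of the gradient as a key limitation of their analysis.

This leaves the following question open: *If a head only has to produce a bounded output, does training create a sink, and what determines when it appears and how much attention it takes?*

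We answer it for the value–softmax model. Diffuse attention can move the output along a path of only limited length, and adding tokens does not raise this limit. Whatever the loss demands beyond it is supplied by one token. Specifically:

- We locate the transition and compute the attention weight and value of the sink, with no alignment or convexity assumption (Theorem 3.3).
- For gradients of fixed direction, we show that the sink carries exactly the excess of the output over a critical value, and we characterize when this value is finite (Theorem 3.4).
- We show that, among convex losses with the same solution, aligned gradients polarize least at small initialization (Proposition 3.5).
- We show that normalized sigmoid, elu and softplus attention do not condense (Proposition 3.6).

### 1.1 Related Work

**Value–softmax dynamics.** The closest work is Varre et al. (2026). We take from it the model, the coordinates $e^{-a_i}$ and the idea of pairwise repulsion. Xu, Deng and Zeng (2026) prove that the square-loss flow converges to an interior point of the simplex. We compute where that point lies. Vashisht and Ramaswamy (2026) show that logits grow like squared values before saturation in a symmetric model, a relation that also appears in our proof.

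**Attention sinks and token selection.** Guo et al. (2024) analyze the growth of a sink at a designated token. Ran-Milo (2026) gives tasks on which sinks are necessary. Tarzanagh et al. (2023) study token selection as the weights diverge. In our setting the weights converge, and uniform attention would suffice to minimize the loss.

**Condensation.** Attention can concentrate in the forward pass when logits are scaled with the context length (Bruno et al., 2026). Here the concentration is created by training from small weights. The transition resembles condensation in selection–mutation dynamics (Kingman, 1978) and in growing networks (Bianconi and Barabási, 2001), where the integral criterion of Theorem 3.4 has classical counterparts.

## 2 Problem Setup

**Notations.** Tokens are indexed by $0,\dots,p-1$, with $p\ge2$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants, and set $A_p=\sqrt{2\log p}$.

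**The value–softmax model.** Token $i$ has parameters $\theta_i=(v_i,a_i)\in\mathbb R^d\times\mathbb R$. The attention weights are $s_i=e^{a_i}/\sum_je^{a_j}$, and the output is $\beta=\sum_is_iv_i$. Gradient flow on $\ell(\beta)$ is

$$\dot v_i=-s_i\nabla\ell(\beta),\qquad \dot a_i=-s_i\langle v_i-\beta,\nabla\ell(\beta)\rangle .$$

These are also the dynamics of a layer $W_VX^\top\sigma(XWq)$ with orthonormal tokens and a unit query $q$. Several queries with shared logits and different losses correspond to taking $\ell$ to be their average.

**An intrinsic clock.** The sum $\sum_ia_i$ is conserved, and we shift the logits so that it is zero. Put

$$w_i=e^{a_i},\qquad z_i=e^{-a_i},\qquad Z=\frac1p\sum_iw_i\ge1,\qquad n=-\frac{\nabla\ell}{\|\nabla\ell\|}.$$

A prime denotes differentiation in the clock $d\rho=\|\nabla\ell(\beta)\|\,dt/(pZ)$. With $n=n(\beta)$,

$$v_i'=w_in,\qquad a_i'=w_i\langle v_i-\beta,n\rangle,\qquad z_i'=-\langle v_i-\beta,n\rangle. \tag{1}$$

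**The descent curve.** Let $b:[0,\Lambda]\to\mathbb R^d$ be the gradient-flow curve of $\ell$ itself, started at $0$ and parameterized by arc length, so that $b'=n(b)$. Its length $\Lambda$ depends only on the loss.

## 3 Condensation of softmax attention

### 3.1 General losses

**Intuition.** While attention is nearly uniform, $\beta$ follows $b$ at unit speed in the clock $\rho$. Differences between tokens obey $\Delta v'\approx\Delta a\,n$ and $\Delta a'\approx\langle\Delta v,n\rangle$, so they grow like $e^\rho$. Starting from size $\varepsilon$, they reach order one at

$$\lambda_c=\log(1/\varepsilon).$$

The leading token then drives its $z_i$ towards zero in bounded clock time, with $a_i\approx\frac12\|v_i-\beta\|^2$. It affects the output only once $a_i\approx\log p$, when its value has travelled a distance $A_p$. From then on it learns so much faster than the other tokens that they barely move again.

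**Assumption 3.1.** The loss is $C^2$, with $\inf\ell=0<\ell(0)$, $\|\nabla^2\ell\|_{\rm op}\le\kappa$ and $\|\nabla\ell\|^2\ge2\ell$.

Up to shifting and rescaling the loss, this covers least squares, smooth strongly convex losses of condition number $\kappa$, and nonconvex Polyak–Łojasiewicz losses.

**Assumption 3.2.** At initialization, after relabeling, the gaps $\delta_j=\varepsilon^{-1}\langle\theta_0-\theta_j,(n(0),1)\rangle$ are positive for $j\ne0$. For some $B\ge1$,

$$\|\theta_i\|\le B\varepsilon,\qquad \|\theta_0-\theta_j\|\le B\varepsilon\delta_j,\qquad \frac1p\sum_{j\ne0}\delta_j^{-2}\le B .$$

Thus the leading token sits at a corner of the initial cloud, and few tokens are close to it. Uniform and truncated-normal initializations satisfy this with probability arbitrarily close to one, for generic $n(0)$ and with $B$ independent of $p$ and $\varepsilon$ (Lemma A.2).

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there is a constant $C=C(\kappa,B)$ such that the following holds for $\varepsilon\le1/C$.*

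**(a) Diffuse phase.** *If $\Lambda\le\lambda_c-C$, then for all $i$ and $t$,*

$$|ps_i-1|+\|v_i-\beta\|\le C\varepsilon e^{\Lambda}.$$

*Suppose instead that $\Lambda\ge\lambda_c+C$ and $p\ge\Lambda^C$. Put $b_c=b(\lambda_c)$ and $D(t)=\|\beta(t)-b_c\|$. Then $D(\infty)\ge(\Lambda-\lambda_c)/\sqrt\kappa$. There is a time $t_*\ge p/(C\Lambda)$ with $D(t_*)\le C$ such that (b)–(e) hold for all $t\in[t_*,\infty]$.*

**(b) Attention sink.**

$$s_0\ge\frac1{CA_p},\qquad \Big|s_0-\min\Big\{1,\frac{D}{A_p}\Big\}\Big|\le\frac C{A_p}.$$

**(c) Massive value.**

$$\big|\,\|v_0-b_c\|-\max\{A_p,D\}\big|\le C.$$

**(d) Uniqueness of the sink.** *The other tokens remain diffuse and stop near $b_c$:*

$$\sum_{j\ne0}s_j^2\le\frac Cp,\qquad \frac1p\sum_{j\ne0}\|v_j-b_c\|^2\le C,\qquad \|\beta-b_c-s_0(v_0-b_c)\|\le C.$$

**(e) Sudden drop of the loss.**

$$\ell(\beta(t))\le\ell(\beta(t_*))\,e^{-(t-t_*)/(C\log p)}.$$

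The proof, in Appendix B, has three stages. First, the gaps grow at rate one even though the gradient turns, because the squared curvature of the path is integrable. Second, repulsion gives $w_j\le C/(\delta_j(1+\rho))$ for $j\ne0$. This conflicts with $\sum_ia_i=0$ unless the leader takes over in bounded clock time. Third, an approximate conservation law ties the sink's attention to its value, however the gradient turns afterwards.

**Square and logistic losses.** For $\ell=\frac12\|\beta-\beta_*\|^2$ we have $\Lambda=\|\beta_*\|$. Above the threshold,

$$s_0(\infty)=\min\Big\{1,\ \frac{\|\beta_*\|-\log(1/\varepsilon)}{\sqrt{2\log p}}\Big\}+O\Big(\frac1{\sqrt{\log p}}\Big).$$

Regression therefore produces sinks, and a target of logarithmic size already gives nearly one-hot attention. For unit $\beta_*$, the logistic loss $\log(1+e^{-\langle\beta_*,\beta\rangle})$ has the same direction field as $\frac12(R-\langle\beta_*,\beta\rangle)^2$ up to margin $R$. By (1), the same formula gives its attention at margin $R$, with $R$ in place of $\|\beta_*\|$.

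### 3.2 Refinements of the result

**The exact critical point.** Theorem 3.3 leaves a window of constant width. When the gradient has a fixed direction, we can close this window at every initialization scale. Only the projections $u_i=\langle v_i,n\rangle$ matter, so take $d=1$ and $n\equiv1$.

**Theorem 3.4.** *Let $a(0)=0$, and draw the $u_i(0)$ independently from a compactly supported law $\nu$. Suppose that near the maximum $u_\star$ of its support, $\nu$ has density $\asymp(u_\star-u)^{\alpha-1}$, with $\alpha>0$. Label the largest initial value by $0$. There is $R_c\in(\int u\,d\nu,\infty]$ with the following properties.*

**(a) Critical point.** *Observe the flow when $\beta=R$, for a fixed $R>\int u\,d\nu$ with $R\ne R_c$. As $p\to\infty$, in probability,*

$$s_0u_0\longrightarrow\max\{R-R_c,0\}.$$

*If $R<R_c$, then $\max_i(|u_i|+ps_i)$ is bounded in probability. If $R>R_c$, then $u_0/A_p\to1$ in probability.*

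**(b) Condensation criterion.**

$$R_c<\infty\iff\int\frac{\nu(du)}{u_\star-u}<\infty\iff\alpha>1 .$$

Some condition on the gaps, such as the last one in Assumption 3.2, is therefore necessary.

**Conditioning.** The length $\Lambda$ equals $\int\|\nabla\ell\|\,dt$ along the ordinary gradient flow. Theorem 3.3 thus confirms the heuristic of Varre et al. (2026). Ill-conditioning bends the descent curve and lengthens it; see Gupta et al. (2021) for bounds. It can therefore create a sink where an isotropic problem with the same solution has none. In the diffuse phase there is an exact comparison.

**Proposition 3.5.** *Let $\ell$ be convex and satisfy Assumption 3.1. Initialize at $\theta_i=\varepsilon(\tilde v_i,\tilde a_i)$, with $p$ and $(\tilde v_i,\tilde a_i)$ fixed. There are $\Gamma\ge0$ and a unit vector $\hat y$, depending only on $b$, such that as $\varepsilon\to0$,*

$$a_i(\infty)-a_j(\infty)=\varepsilon\big[(\tilde a_i-\tilde a_j)\cosh\Gamma+\langle\hat y,\tilde v_i-\tilde v_j\rangle\sinh\Gamma\big]+o(\varepsilon).$$

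*Moreover $\Gamma\ge\|b(\Lambda)\|$, with equality if and only if $b$ is a straight segment.*

The linearized dynamics are the classical development of $b$ into hyperbolic space, used for path signatures by Hambly and Lyons (2010). The number $\Gamma$ is the distance between the endpoints of the developed curve.

**Other normalization functions.** Replace softmax by $s_i=\phi(a_i)/\sum_j\phi(a_j)$, where $\phi>0$ has a locally Lipschitz derivative $\partial\phi$.

**Proposition 3.6.** *Suppose $|\partial\phi|\le\min\{1,\phi\}$, as holds for sigmoid, $\mathrm{elu}+1$ and softplus. Under Assumption 3.1, if all $\|\theta_i(0)\|\le1$, then $\sup_t\max_i(\|v_i\|+ps_i)$ is bounded by a constant depending only on $\phi$ and $\ell$.*

**Limitations.** The results concern gradient flow with one attention vector. They do not cover queries with separately trained logits. The constant $B$ depends on $d$, and untruncated Gaussian initialization does not satisfy Assumption 3.2 uniformly in $p$. Our sink carries a bias, unlike the sinks with vanishing values studied by Guo et al. (2024).

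## 4 Implications of condensation for attention sinks

**Sinks and massive activations.** In this model the two arise in the same event. When $D\ll A_p$, the sink has about $pD/A_p$ times the uniform weight, and its large value compensates for its small share of the total attention. It adds a bias of size about $D$ to an otherwise diffuse average, which is the role Sun et al. (2024) attribute to massive activations.

**Sudden emergence.** For a fixed loss above the threshold, the sink takes time at least of order $p$ to appear. The remaining loss then decays on the time scale $\log p$. The task does not need the sink, but the sink speeds up optimization by a large factor.

**Controlling the transition.** Training the logits with relative learning rate $\eta$ is equivalent, up to a change of time, to multiplying values and outputs by $\sqrt\eta$. This replaces $\Lambda$ by $\sqrt\eta\,\Lambda$. Shrinking the initialization, by contrast, moves the threshold only logarithmically.

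## 5 Conclusion

In the value–softmax model, sink formation needs neither a diverging output nor a fixed gradient direction. It is a phase transition that occurs once the output has travelled a distance of about $\log(1/\varepsilon)$. The sink's weight and value are then determined by the remaining displacement and the context length. How separately trained queries come to share such a token remains open.

## A Basic Properties of the Model

**The loss.** Put $f=\sqrt{2\ell}$. Smoothness and $\ell\ge0$ give $\|\nabla\ell\|^2\le2\kappa\ell$. Hence $f$ is $\sqrt\kappa$-Lipschitz, and wherever $f>0$,

$$1\le\|\nabla f\|\le\sqrt\kappa,\qquad \|\nabla n\|_{\rm op}\le\kappa/f .$$

Integrating along $b$ shows that $\Lambda<\infty$ and

$$\Lambda-\lambda\le f(b(\lambda))\le\sqrt\kappa\,(\Lambda-\lambda). \tag{2}$$

Along the flow,

$$\dot\ell\le-\|s\|^2\|\nabla\ell\|^2\le-2\|s\|^2\ell\le-2\ell/p. \tag{3}$$

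The gradient therefore decays exponentially. The values converge, hence so do the logits, and $f(\beta(\infty))=0$. Unless the flow is stationary, the gradient is nonzero at all finite times, so the clock is well defined.

**Identities.** Let $\xi_i=v_i-\beta$. From (1),

$$\beta'=\sum_is_iw_i\big(n+\langle\xi_i,n\rangle\xi_i\big),\qquad -f'\ge\langle\beta',n\rangle\ge\sum_is_iw_i=pZ\|s\|^2\ge1. \tag{4}$$

In particular, the remaining clock time is always at most $f(\beta)$. Also,

$$(v_0-v_j)'=w_0w_j(z_j-z_0)\,n,\qquad (z_j-z_0)'=\langle v_0-v_j,n\rangle, \tag{5}$$

$$\big(\tfrac12\|v_i\|^2-a_i\big)'=\langle\beta,v_i'\rangle. \tag{6}$$

Let $x=\max_{i,j}\|\theta_i-\theta_j\|$, so that $|a_i|\le x$ and $\|\xi_i\|\le x$. While $x\le1$, every difference $\Delta\theta=(\Delta v,\Delta a)$ of two tokens satisfies

$$\Delta v'=\Delta a\,n+O(x\|\Delta\theta\|),\qquad \Delta a'=\langle\Delta v,n\rangle+O(x\|\Delta\theta\|),\qquad \beta'=n+O(x). \tag{7}$$

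Consequently $x'\le Cx$ while $x\le1$, with an absolute constant.

**Lemma A.1.** *Take $p$ independent nonnegative samples $X_i$ from a law with density $\asymp r^{\alpha-1}$ near $r=0$, where $\alpha\ge1$. For every $\gamma>0$ there is $c>0$ such that, for large $p$ and with probability at least $1-\gamma$, every sample other than the smallest satisfies $X_j-X_{\min}\ge cX_j$.*

*Proof.* Choose $K$ so that $X_{\min}\le Kp^{-1/\alpha}$ with probability at least $1-\gamma/2$. Given such a minimum and $\eta\le1$, the expected number of other samples within $\eta p^{-1/\alpha}$ of it is at most $C(K+1)^{\alpha-1}\eta$. Choose $\eta$ to make this at most $\gamma/2$, and take $c=\eta/(K+\eta)$. ∎

**Lemma A.2.** *Let $d\ge2$, and suppose $n(0)$ has no zero coordinate. Draw the $\theta_i/\varepsilon$ independently from a density on $[-1,1]^{d+1}$ that is bounded above and away from zero. For every $\gamma>0$ there is $B$, independent of $p$ and $\varepsilon$, such that Assumption 3.2 holds with probability at least $1-\gamma$ for large $p$. The same holds for zero logits and values drawn in this way from $[-1,1]^d$, if $d\ge3$.*

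*Proof.* The functional $\langle\cdot,(n(0),1)\rangle$ is maximized at a unique corner of the cube. Let $X_i$ be the amount by which $\theta_i/\varepsilon$ falls short of the maximum. It is comparable to the distance from $\theta_i/\varepsilon$ to the corner. Its density near zero is $\asymp r^{\alpha-1}$, where $\alpha\ge3$ is the dimension of the cube.

On the event of Lemma A.1, $\delta_j\ge cX_j$ for $j\ne0$. Thus $\|\theta_0-\theta_j\|\le C\varepsilon X_j\le C'\varepsilon\delta_j$. Since $\mathbb EX_i^{-2}<\infty$, Markov's inequality bounds $p^{-1}\sum_{j\neq 0}\delta_j^{-2}$. ∎

## B General Losses

We prove Theorem 3.3. Constants $c,C$ depend only on $\kappa$ and $B$. We write $C_*$ for the constant in the hypotheses and choose it last. In the condensed case, $p\ge C_*^{C_*}$ is then as large as needed.

### B.1 Growth of the gaps

For $j\ne0$, write $(\Delta v,\Delta a)=\theta_0-\theta_j$. With $n=n(\beta)$, set

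$$P_j=\Delta a+\langle\Delta v,n\rangle,\qquad M_j=\Delta a-\langle\Delta v,n\rangle,\qquad N_j=\Delta v-\langle\Delta v,n\rangle n,$$

and $q_j=(|M_j|+\|N_j\|)/P_j$.

**Lemma B.1.** *There are constants $x_1,F>0$ such that, as long as $\varepsilon e^\rho\le x_1$ and $f(\beta)\ge F$, we have $\rho<\Lambda$ and*

$$P_j\asymp\delta_j\varepsilon e^\rho,\qquad q_j\le C\big(e^{-\rho}+\varepsilon e^\rho+1/f(\beta)\big),\qquad x+\|\beta-b(\rho)\|\le C\varepsilon e^\rho<1 .$$

*Proof.* Initially $\|\beta\|\le B\varepsilon\le1$, so $\|n(\beta)-n(0)\|\le1/(2B)$ for large $F$. Assumption 3.2 then gives $P_j\asymp\varepsilon\delta_j$ and $q_j\le6B$ at $\rho=0$.

Work first on the interval where $f\ge F$ and $x\le x_0$, for a small constant $x_0$. There $k:=\|n'\|\le C/f$. Dropping the index $j$, equations (1) and (7) give

$$P'=P+\langle N,n'\rangle+O(x\|\Delta\theta\|),\qquad M'=-M-\langle N,n'\rangle+O(x\|\Delta\theta\|),\qquad \|N\|'\le k\|\Delta v\|.$$

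As long as $P>0$, it follows that

$$(\log P)'=1+O\big(kq+x(1+q)\big),\qquad q'\le-q+C(k+x)(1+q)^2 .$$

For small $x_0$ and large $F$, the bound $q\le6B$ is preserved and $(\log P)'\ge\frac12$. Therefore $x\asymp\max_jP_j$ and $\int x\,d\rho\le C$.

Since $f'\le-1$, we have $\int k^2d\rho\le C/F$. The inequality $q'\le-q+C(k+x)$ implies $(q^2)'\le-q^2+C(k^2+x^2)$, so $\int q^2d\rho\le C$. By Cauchy–Schwarz, $\int kq\,d\rho\le C$. Integrating $(\log P)'$ gives $P_j\asymp\delta_j\varepsilon e^\rho$.

Since $\delta_j\le C$, we get $x\le C\varepsilon e^\rho$. For small $x_1$, the level $x_0$ is thus not reached while $\varepsilon e^\rho\le x_1$. The bound on $q_j$ follows from its differential inequality, because $1/f$ is increasing.

Finally, while $\|\beta-b\|\le1$, we have $f\ge F-\sqrt\kappa$ on the segment joining $\beta$ and $b$. For large $F$, this gives $\rho<\Lambda$ and

$$\|\beta-b\|'\le\tfrac12\|\beta-b\|+C\varepsilon e^\rho.$$

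Gronwall's inequality completes the proof. ∎

**Proof of (a).** Here $\varepsilon e^\Lambda\le e^{-C_*}<x_1$. The interval of Lemma B.1 is therefore empty or ends with $f=F$. In both cases we reach a time with $f\le F$ and $x\le C\varepsilon e^\Lambda$. The remaining clock time is at most $F$, and $x'\le Cx$. For large $C_*$, we conclude that $x\le C\varepsilon e^\Lambda<1$ forever. This gives (a). ∎

### B.2 Formation of the sink

Assume now that $\Lambda\ge\lambda_c+C_*$ and $p\ge\Lambda^{C_*}$. Fix a small constant $x_2\le x_1$, and put $\rho_1=\log(x_2/\varepsilon)\ge1$. By (2), $f(\beta)\ge C_*-\sqrt\kappa>F$ while $\rho\le\rho_1$ and Lemma B.1 applies. So the lemma applies up to $\rho_1$. Taking $x_2$ small and then $C_*$ large gives $q_j\le1/10$ at $\rho_1$.

Translate space so that $\beta(\rho_1)=0$, and restart the clock there. Then $\|b_c\|\le C$, and initially $\|v_i\|,|a_i|\le1$.

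Let $\mathcal K$ be the convex cone of half-angle $\pi/6$ about the current direction $n$. Any two unit vectors in $\mathcal K$ have inner product at least $\frac12$. The bound $q_j\le1/10$ gives, initially,

$$v_0-v_j\in\mathcal K,\qquad \|v_0-v_j\|\ge c\delta_j,\qquad z_j-z_0\ge c\delta_j .$$

Let $H\ge1$ be a constant fixed below. Until then, no constant $c$ or $C$ depends on $H$. For $C_*$ large in terms of $H$, we have $f>0$ and $n\in\mathcal K$ on the ball of radius $2H$. Let $\rho_2$ be the first time at which $\|\beta\|=H$ or $a_0=2\log p$. Such a time exists because $f(\beta)\to0$.

**The other tokens stay diffuse.** Define

$$Z_b=\frac1p\sum_{j\ne0}w_j,\qquad m=\frac{\sum_{j\ne0}w_jv_j}{pZ_b},\qquad \omega=\frac{s_0}{1-s_0}=\frac{w_0}{pZ_b},$$

so that $\beta-m=s_0(v_0-m)$. By (5), on $[0,\rho_2]$ the vector $v_0-v_j$ stays in $\mathcal K$, its norm increases, and $(z_j-z_0)'\ge c\delta_j$. Since $z_0>0$,

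$$w_j\le\frac{C}{\delta_j(1+\rho)},\qquad\text{hence}\qquad Z_b\le\frac C{1+\rho}.$$

On the other hand, Jensen's inequality and $\sum_ia_i=0$ give

$$Z_b\ge\frac{p-1}p\,e^{-a_0/(p-1)}\ge c.$$

So $\rho_2\le C$. Integrating $v_j'=w_jn$ and using $p^{-1}\sum_j\delta_j^{-2}\le B$, we obtain on $[0,\rho_2]$

$$w_j+\|v_j\|\le C/\delta_j\quad(j\ne0),\qquad Z_b\asymp1,\qquad \|m\|\le C. \tag{8}$$

**The leader becomes massive.** Each $v_i$ moves in directions within $\mathcal K$, so its path length is at most twice its displacement. Equation (6) gives

$$\big|\tfrac12\|v_i\|^2-a_i\big|\le CH(1+\|v_i\|),\qquad\text{hence}\qquad \|v_i\|=\sqrt{2\max\{a_i,0\}}+O(H). \tag{9}$$

If $a_0=2\log p$, then $s_0\ge\frac12$ and $\|\beta\|\ge\sqrt{\log p}-CH>H$, which is impossible. Therefore $\|\beta\|=H$ at $\rho_2$.

At that time $\beta=\zeta+O(1)$, where $\zeta=s_0(v_0(\rho_2)-v_0(0))\in\mathcal K$. For large $H$, the segment from $0$ to $\zeta$ lies in the ball of radius $2H$, and $f$ decreases along it at rate at least $\frac12$. Hence $f(m)-f(\beta)\ge H/2-C$. We fix $H$ so that

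$$f(m)-f(\beta)\ge1+\sqrt\kappa\qquad\text{at }\rho_2. \tag{10}$$

Constants may now depend on $H$. Put

$$y=\|v_0-m\|,\qquad I=\tfrac12y^2-a_0-\omega .$$

At $\rho_2$, all $\|v_i\|\le CA_p$ by (9), since $a_i\le a_0\le2\log p$. Also $s_0y=\|\beta-m\|\asymp1$. Thus $s_0\ge c/A_p$ and $a_0\ge\log(ps_0)\ge\frac12\log p$. Then (9) gives $y\ge cA_p$, so $\omega\le1$. Using (9) once more,

$$|I(\rho_2)|\le CA_p. \tag{11}$$

### B.3 The condensed phase

From here on, the direction $n$ is unrestricted. Consider the maximal interval after $\rho_2$ on which $\omega\le p^{1/8}$ and each $\theta_j$, $j\ne0$, has total variation at most $p^{-1/5}$ since $\rho_2$. We show that neither bound is ever reached.

On this interval, $\log Z_b$ has total variation at most $Cp^{-1/5}$, and $m$ has total variation at most $CA_pp^{-1/5}\le1$. Define

$$g=f(m(\rho_2))-\sqrt\kappa-f(\beta).$$

This function increases, and $1\le g\le C\Lambda$ by (10) and (2). The Lipschitz bound on $f$ and (4) give

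$$s_0y=\|\beta-m\|\ge g/\sqrt\kappa,\qquad g'\ge s_0w_0=s_0\|v_0'\|. \tag{12}$$

Hence $y'\le\sqrt\kappa\,y\,g'/g+\|m'\|$. By Gronwall's inequality and $p\ge\Lambda^{C_*}$,

$$y\le CA_p\Lambda^{\sqrt\kappa}\le p^{1/20}.$$

**The other tokens freeze.** Since $w_0\ge ps_0$, (12) also gives $g'\ge pg^2/(\kappa y^2)$. Integrating $g'/g^2$ shows that the interval has clock length at most $\kappa p^{-9/10}$.

Assumption 3.2 gives $\delta_j\ge(Bp)^{-1/2}$, so $w_j\le Cp^{1/2}$ by (8). Therefore

$$\|\theta_j'\|\le w_j(1+\|v_j-\beta\|)\le Cp^{11/20}.$$

The total variation of $\theta_j$ is at most $Cp^{-7/20}<p^{-1/5}$.

**A conservation law.** Since $v_0-\beta=(1-s_0)(v_0-m)$, equation (1) gives $(1+\omega)a_0'=\langle v_0-m,v_0'\rangle$. Together with $\omega'=\omega\,(a_0-\log Z_b)'$, this yields

$$I'=-\langle v_0-m,m'\rangle+\omega\,(\log Z_b)'.$$

The total change in $I$ is at most $CA_pp^{1/20-1/5}+Cp^{1/8-1/5}\le1$. By (12), $a_0\ge\log(ps_0)\ge0$. With (11), we get $\omega\le\frac12y^2+CA_p<p^{1/8}$.

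The interval therefore covers the rest of the flow. Substituting $a_0=\log(p\,\omega Z_b)$ into $I=O(A_p)$ gives, at all later times,

$$y^2=A_p^2+2\omega+2\log\omega+O(A_p). \tag{13}$$

**Proof of (b)–(e).** Let $\tilde D=s_0y$. By (12), $\tilde D\ge c$. Since $\|m-b_c\|\le C$, we have $\tilde D=D+O(1)$.

From $\omega\ge s_0\ge c/y$ and (13), we get $y\ge A_p-C$. Trivially $y\ge\tilde D$. For the upper bound there are two cases.

- If $\omega\le A_p$, then (13) gives $y\le A_p+C$.
- If $\omega>A_p$, then (13) gives $y\le C\omega$, so $y-\tilde D=y/(1+\omega)\le C$.

Thus $y=\max\{A_p,\tilde D\}+O(1)$. This proves (c), and (b) follows from $s_0=\tilde D/y$.

The bounds (8) persist after $\rho_2$. They give (d), because $s_j\le w_j/p$ and

$$\beta-b_c-s_0(v_0-b_c)=(1-s_0)(m-b_c).$$

Part (e) follows from (3) and $s_0\ge c/A_p$.

Let $t_*$ be the time corresponding to $\rho_2$. Then $D(t_*)\le H+C$. Since $dt/d\rho\ge p/(C\Lambda)$ and $\rho_1\ge1$, we have $t_*\ge p/(C\Lambda)$. Finally, $\sqrt\kappa\,D(\infty)\ge f(b_c)\ge\Lambda-\lambda_c$ by (2). ∎

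## C Gradients of Fixed Direction

We prove Theorem 3.4. Constants may now depend on $\nu$ and $R$. Translate so that $\nu$ is supported in $[1,\infty)$. This changes $s_0u_0$ by $O(s_0)$, and $s_0$ will tend to zero in both cases.

**The continuum system.** Consider (1) with one particle for each initial value in $\operatorname{supp}\nu$, and with averages taken under $\nu$. This is an ODE in $C(\operatorname{supp}\nu)^2$ whose vector field is Lipschitz on bounded sets. Let $[0,\rho_c)$ be its maximal interval of existence. As before, $Z\ge1$ and $\beta'\ge1$. Define

$$R_c=\lim_{\rho\uparrow\rho_c}\beta(\rho).$$

On compact subintervals of $[0,\rho_c)$, the law of large numbers and Gronwall's inequality show that all $p$ tokens follow their continuum trajectories, with a uniform error tending to zero in probability. This proves (a) for $R<R_c$.

**An upper bound.** In either system, let $0$ denote the top particle. For another particle $j$, put $\delta_j=u_0(0)-u_j(0)$ and $\Delta=z_j-z_0$. By (1) and (5),

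$$\Delta''=w_0w_j\Delta,\qquad \Delta(0)=0,\qquad \Delta'(0)=\delta_j,\qquad u_i''=w_i^2(u_i-\beta).$$

Thus $\Delta,\Delta'\ge0$, which means $w_0\ge w_j$ and $u_0\ge u_j$. Since $\beta>0$, the Wronskian $\Delta'u_j-\Delta u_j'$ is nondecreasing. It starts at $\delta_ju_j(0)\ge\delta_j$, so

$$(\Delta/u_j)'\ge\delta_j/u_j^2.$$

All variables are bounded on an initial interval whose length is independent of $p$. After that interval, $z_j\ge\Delta\ge c\delta_ju_j$. Hence, at all times,

$$w_ju_j\le C/\delta_j. \tag{14}$$

Also, while $\beta$ is bounded, (6) gives

$$a_i=\tfrac12u_i^2+O(u_i). \tag{15}$$

**Proof of (b).** If the integral is finite, then (14) gives $\beta\le Z\beta=\int wu\,d\nu\le C$. So $R_c<\infty$.

Conversely, let $R_c<\infty$. Then $\rho_c<\infty$, so the solution becomes unbounded. By (15) and the ordering, $u_0\to\infty$ and $w_0\to\infty$. Moreover $Z$ stays bounded, because (4) gives

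$$|(\log Z)'|=\frac1Z\Big|\int w^2(u-\beta)\,d\nu\Big|\le\frac{\beta'}2.$$

Start from a time at which $\psi=u_0-R_c\ge1$. At that time $\psi'=w_0\ge1$ and $\Delta,\Delta'\le C\delta_j$. Afterwards $\psi''\ge w_0^2\psi$ and $\Delta''\le w_0^2\Delta$. By comparison, $\Delta\le C\delta_j\psi\le C\delta_ju_0$.

For small $\delta_j$, consider the time at which $w_0u_0=1/\delta_j$. Then $z_j\le Cz_0$, and (15) gives $u_j\ge u_0/2>R_c$. So $w_ju_j\ge c/\delta_j$. Both factors increase afterwards, because $u_j>\beta$. Since $\int wu\,d\nu=Z\beta$ is bounded, Fatou's lemma shows that the integral in (b) is finite. ∎

**Proof of (a) for $R>R_c$.** Here $\alpha>1$ by (b). Given $\eta>0$, choose $\bar\rho<\rho_c$ at which the continuum system has

$$u_0>R+2,\qquad z_0<\eta,\qquad \beta>R_c-\eta.$$

With probability tending to one, the finite system has $u_0>R+1$, $z_0<\eta$ and $\beta<R$ at $\bar\rho$. Until $\beta=R$, we have $z_0'\le-1$. The level $R$ is therefore reached within additional clock time $\eta$.

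Fix $\delta>0$. During this additional time, (14) and (15) show that tokens with $\delta_j\ge\delta$ move by $O_\delta(\eta)$. The remaining tokens $j\ne0$ contribute at most

$$\frac Cp\sum_{0<\delta_j<\delta}\delta_j^{-1}$$

to each of $Z_b$ and $Z_bm$. Put $X_j=u_\star-u_j(0)$. By Lemma A.1 and the law of large numbers, with probability at least $1-\gamma-o(1)$ this contribution is at most $C_\gamma\int_{X\le2\delta}X^{-1}d\nu+o(1)$.

Let $p\to\infty$, then $\eta\to0$, then $\delta\to0$, and finally $\gamma\to0$. At the observation time, we obtain $m\to R_c$, $Z_b\asymp1$ and $u_0\to\infty$ in probability. Hence

$$s_0(u_0-m)=R-m\to R-R_c.$$

It follows that $s_0\to0$ and $s_0u_0\to R-R_c$. So $w_0u_0\asymp p$, and (15) gives $u_0/A_p\to1$. ∎

## D Supporting Material

### D.1 Conditioning

*Proof of Proposition 3.5.* The total clock time is bounded and $x'\le Cx$, so $x=O(\varepsilon)$ throughout. By (7), as $\varepsilon\to0$ we have $\beta\to b$ on compact subintervals of $[0,\Lambda)$. On these subintervals, differences divided by $\varepsilon$ converge to solutions of

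$$\Delta v'=\Delta a\,b',\qquad \Delta a'=\langle\Delta v,b'\rangle .$$

The clock time remaining after $\lambda<\Lambda$ is at most $f(b(\lambda))+o(1)$. The convergence therefore extends to the final values.

Define a scalar $h$ and a vector $Y$ by the adjoint system

$$h'=-\langle Y,b'\rangle,\qquad Y'=-hb',\qquad h(\Lambda)=1,\quad Y(\Lambda)=0 .$$

Then $h\Delta a+\langle Y,\Delta v\rangle$ is constant and $h=\sqrt{1+\|Y\|^2}$. Writing $h(0)=\cosh\Gamma$ and $Y(0)=\hat y\sinh\Gamma$ gives the stated expansion.

Next we show that $h$ decreases. Integration by parts gives

$$Y(\lambda)=b(\Lambda)-b(\lambda)+\int_\lambda^\Lambda\big(b(\mu)-b(\lambda)\big)(-h'(\mu))\,d\mu .$$

Put $G(\lambda,\mu)=\langle b(\mu)-b(\lambda),b'(\lambda)\rangle$. For $\mu>\lambda$ this is positive, by convexity and $\ell(b(\mu))<\ell(b(\lambda))$. Taking the inner product with $b'(\lambda)$ yields the Volterra equation

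$$-h'(\lambda)=G(\lambda,\Lambda)+\int_\lambda^\Lambda G(\lambda,\mu)(-h'(\mu))\,d\mu .$$

Its Neumann series shows that $-h'>0$ on $[0,\Lambda)$.

Finally, integrate $b'=-Y'/h$ by parts:

$$b(\Lambda)=\frac{Y(0)}{h(0)}+\int_0^\Lambda\frac{-h'}{h^2}\,Y\,d\lambda .$$

The substitution $h=\cosh r$ gives

$$\|b(\Lambda)\|\le\tanh\Gamma+\int_0^\Gamma\tanh^2r\,dr=\Gamma.$$

Equality holds exactly when $Y$ has a constant direction, that is, when $b$ is straight. ∎

### D.2 Normalization

*Proof of Proposition 3.6.* Put $\phi_i=\phi(a_i)$, $\chi_i=\partial\phi(a_i)$ and $Z=p^{-1}\sum_i\phi_i$, and define the clock as before. Then $v_i'=\phi_in$ and $a_i'=\chi_i\langle\xi_i,n\rangle$. Using $|\chi_i|\le\phi_i$,

$$-f'\ge\frac1{pZ}\sum_i\big(\phi_i^2+\chi_i^2\langle\xi_i,n\rangle^2\big)\ge\max\big\{Z,\ 2|(\log Z)'|\big\}.$$

The second bound gives $Z\ge Z(0)e^{-f(\beta(0))/2}\ge c$. The first then bounds the total clock time independently of $p$.

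Since $|\partial\phi|\le1$, the quantity $U=\max_i(\|v_i\|+|a_i|)$ satisfies $U'\le C(1+U)$. It is therefore bounded independently of $p$, and so is $ps_i=\phi_i/Z$. ∎
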